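# The Finite-Sample Horizon of Local Causal Discovery in Gaussian Networks with Random Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a V-structure can lie from a target variable and still reveal the target's direct causes. With correct independence tests there is no limit, and local algorithms such as Causal Markov Blanket (CMB) search as far as necessary. We show that a finite sample imposes a limit. We consider linear Gaussian networks of fixed maximum degree $d$, with parameters drawn from the Bayesian Gaussian equivalent (BGe) prior, and procedures whose chance of reporting a false cause is small on every such network, on average over the parameters. With $m$ samples, no such procedure reliably reports a direct cause when the nearest ancestral V-structure is much farther than $m^{\kappa/2}$, where $\kappa=\lfloor (d+1)^2/8\rfloor$. For every even $d\ge4$ we construct a network that attains this bound, so the limiting distance is $\Theta(m^{d(d+2)/16})$. The matching procedure is given candidate Markov blankets, and remains sound if they are wrong. On this network with about $N$ nodes, it certifies the direct causes from $O(N^{16/(d(d+2))})$ samples, whereas recovering the skeleton needs $\Omega(N^2)$.

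## 1 Introduction

Constraint-based causal discovery obtains edge directions from V-structures and passes them to other edges through the Meek rules [10, 13]. Global methods do this for a whole network. Local methods, such as MB-by-MB [16] and the CMB algorithm of Gao and Ji [3], start from one target and move outward. When the target's own neighborhood is inconclusive, CMB searches recursively for a V-structure among its ancestors and carries the direction back. Its identifiability condition places no limit on the length of this search, and its guarantees assume that all tests are correct. Gao and Ji remark that errors can propagate in practice, and suggest that better tests and better blanket discovery would improve accuracy. We ask how much any improvement can achieve.

Finite-sample guarantees need an assumption beyond faithfulness, under which uniform consistency fails [12]. One option is strong faithfulness, which bounds nonzero partial correlations away from zero [6]. Uhler et al. [15] show that random parameters usually violate it: on a rooted tree with $N$ nodes and uniform edge weights, a margin $\lambda$ holds with probability at most $(1-\lambda)^{N-1}$. Lin et al. [8] refine such volume estimates. These works are the closest to ours. They concern methods that need each test to succeed, and leave open whether another method can orient one edge despite many failed tests. Lungu et al. [9] show that, on a fixed graph with equal error variances, the posterior excludes an extra edge no faster than $m^{-1/2}$. Other lower bounds count calls to a perfect independence oracle [2, 17]. To our knowledge, no earlier result determines how the samples needed for one orientation depend on its distance from a V-structure.

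We keep the parameters random, as in [15], and prove a lower bound for all procedures and all bounded-degree graphs (Theorem 1). A long line of ancestors contains many small edge cuts, and the data cannot exclude that one of them is absent. We then construct a network that attains the bound for every even $d\geq4$ (Theorem 2). Its direction travels along many routes at once. It can therefore be certified, given candidate blankets, from polynomially fewer samples than are needed to get the neighborhoods along the way right.

## 2 Backgrounds

An *unshielded collider* is a node with two nonadjacent parents, that is, the center of a V-structure. Every node counts as its own ancestor. The *depth* of a target $T$ is the length of a shortest directed path from an unshielded collider to $T$, and is infinite if there is none. The *degree* of a DAG is the largest size of a parents-and-children (PC) set. Its *moral graph* joins each node to its Markov blanket. Two DAGs are *equivalent* if they have the same skeleton and V-structures.

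Fix $\nu>2$. For a DAG $G$, each node $v$ with $k$ parents independently draws
$$\sigma_v^{-2}\sim\chi^2_{\nu+k},\qquad z_v\sim\mathcal N(0,I_k),\qquad \beta_v=\sigma_vz_v,$$
with $z_v$ independent of $\sigma_v$. The data are $m$ independent samples from
$$X_v=\beta_v^\top X_{\mathbf{Pa}(v)}+\sigma_v\varepsilon_v,$$
where the $\varepsilon_v$ are independent standard normals. We write $P_G$ for the joint law of parameters and data. This is the zero-mean BGe prior with identity scale [4, 7]. It treats equivalent DAGs alike, whereas assumptions such as equal error variances reveal directions without any V-structure [11].

A *procedure* reads the data and reports a set of direct causes of $T$. It may be randomized, and may use all variables and unlimited computation. It is **$\alpha$-sound for degree $d$** if $P_H(X\text{ is reported})\le\alpha$ for every DAG $H$ of degree at most $d$ on the given variables and every $X$ that is not a parent of $T$ in $H$.

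Constants $C,c>0$ may change from line to line. They never depend on $m$, the number of nodes, or the particular graph. We use four standard facts.

**F1. Equivalent DAGs give the same law of the data.** Let $x_v\in\mathbb R^m$ be the data column of $v$, and let $A_{\mathbf P}=I+\sum_{u\in\mathbf P}x_ux_u^\top$. Given the earlier columns in a topological order, a node with parent set $\mathbf P$ of size $k$ has density
$$p(x_v\mid\mathbf P)=\frac{\Gamma(\frac{\nu+k+m}2)}{\pi^{m/2}\,\Gamma(\frac{\nu+k}2)}\;(\det A_{\mathbf P})^{-1/2}\;\bigl(1+x_v^\top A_{\mathbf P}^{-1}x_v\bigr)^{-\frac{\nu+k+m}2}.\tag{1}$$
This has the form $g(\mathbf P\cup\{v\})/g(\mathbf P)$, with $g(\mathbf P)\propto(\det A_{\mathbf P})^{-(\nu+k+m-1)/2}$. The product over nodes is therefore unchanged by covered edge reversals, which connect any two equivalent DAGs [1].

**F2. If $T$ has infinite depth, it has no parents in some equivalent DAG.** Its ancestors induce a chordal skeleton. Maximum cardinality search from $T$ reorients this skeleton acyclically, with no V-structure and no edge into $T$ [14]. No edge enters the ancestors from outside, so keeping the other edges gives an equivalent DAG.

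**F3. Moments.** Let $\Sigma$ be the covariance matrix and $K=\Sigma^{-1}$. Then $K=\sum_vb_vb_v^\top$, where $b_v$ equals $\sigma_v^{-1}$ at $v$, equals $-z_v$ on the parents, and is zero elsewhere. Also $\Sigma_{vv}=\sigma_v^2(1+z_v^\top\Sigma_{\mathbf{Pa}(v)}z_v)$, where $\Sigma_{\mathbf W}$ denotes a principal submatrix. Since $\mathbb E\sigma_v^2=1/(\nu+k-2)$, induction gives
$$\mathbb E\,\Sigma_{vv}=\frac1{\nu-2},\qquad\text{while}\qquad \mathbb E\,K_{vv}=\nu+\deg(v).$$
The marginal precision $\Omega_{\mathbf W}=(\Sigma_{\mathbf W})^{-1}$ is a Schur complement of $K$, so $\Omega_{\mathbf W}\preceq K_{\mathbf W}$. For bounded $|\mathbf W|$ and bounded degree, both $\operatorname{tr}\Sigma_{\mathbf W}$ and $\operatorname{tr}\Omega_{\mathbf W}$ thus have bounded expectation.

**F4. Estimation.** Let $\hat\Sigma_{uv}=x_u^\top x_v/m$ and $\eta_{\mathbf W}=\|\Sigma_{\mathbf W}^{-1/2}\hat\Sigma_{\mathbf W}\Sigma_{\mathbf W}^{-1/2}-I\|$, in operator norm. The whitened samples are standard normal, so $\eta_{\mathbf W}$ is independent of the parameters. For bounded $|\mathbf W|$, Bernstein's inequality gives
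$$P(\eta_{\mathbf W}>x)\le Ce^{-cmx^2}\qquad(0\le x\le1).$$
Schur complements preserve the inequalities $(1-\eta_{\mathbf W})\Sigma_{\mathbf W}\preceq\hat\Sigma_{\mathbf W}\preceq(1+\eta_{\mathbf W})\Sigma_{\mathbf W}$. Hence a partial correlation $\rho$ within $\mathbf W$ and its sample version $\hat\rho$ differ by at most $C\eta_{\mathbf W}$. In particular, $P(|\hat\rho-\rho|>m^{-1/4})\le Ce^{-c\sqrt m}$.

## 3 The Horizon of Local Causal Discovery

The lower bound has three steps: 1) find many small edge sets whose deletion removes every V-structure above the target, 2) show that deleting a random one of them barely changes the law of the data, and 3) apply soundness.

**Step 1: Find small cuts.** Below the last unshielded collider, the ancestors of a target form a line with clique separators.

**Lemma 1.** *Let $G$ have degree at most $d$, let $T$ have finite depth at least $\ell$, and let $k=\lfloor\ell/(2d)\rfloor$. There are edge sets $E_1,\dots,E_k$, each of size at most $\lfloor(d+1)^2/8\rfloor$, such that deleting any one of them gives $T$ infinite depth. In some topological order, all heads of edges in $E_j$ precede all heads of edges in $E_{j+1}$.*

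*Proof.* Fix a topological order and list the ancestors of $T$ backward as $u_0=T,u_1,\dots$. Let $u_L$ be the first unshielded collider in the list. Put $\mathbf U_i=\{u_0,\dots,u_i\}$ and $\mathbf S_i=\mathbf{Pa}(u_i)$.

We claim that for $i\le L$, the nodes outside $\mathbf U_i$ with a child in $\mathbf U_i$ are exactly $\mathbf S_i$. This is clear for $i=0$. Suppose it holds for some $i<L$. The ancestor $u_{i+1}$ has a child in $\mathbf U_i$, so it lies in $\mathbf S_i$. This set is a clique whose topologically last member is $u_{i+1}$. Hence $\mathbf S_i\setminus\{u_{i+1}\}\subseteq\mathbf S_{i+1}$, which proves the claim for $i+1$. We also obtain the path $u_L\to\dots\to u_0$, so $L\ge\ell$.

Fix $i\le L-d$ and let $r=|\mathbf S_i|$. Consider the edges from $\mathbf S_i$ into $\mathbf U_i$, and the edges entering $\mathbf S_i$ from outside. These two sets are disjoint. Since $\mathbf S_i$ is a clique, together they have at most $r(d-r+1)\le(d+1)^2/4$ edges. Delete the smaller set. Then $\mathbf U_i$ in the first case, or $\mathbf U_i\cup\mathbf S_i$ in the second, is closed under taking parents and contains no unshielded collider. So $T$ has infinite depth.

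By the claim, if $u_j$ is a parent of $u_h$ with $h\le L$, it is a parent of all of $u_h,\dots,u_{\min(j-1,L)}$. No node has more than $d$ children. The heads of the deleted edges therefore have indices in $(i-d,i+d]$. These ranges are disjoint for $i=2d(k-1),\dots,2d,0$, and these values give the required sets in order. □

**Step 2: Hide one cut among many.** Deleting an edge gains a Bayes factor of order at most $\sqrt m$. We combine this with a truncated second moment argument, a standard method in sparse detection [5].

**Lemma 2.** *Let $G$ have degree at most $d$. For $1\le j\le k$, let $G_j$ be obtained by deleting a nonempty set of at most $q$ edges, with heads ordered as in Lemma 1. For every event $\mathcal E$ determined by the data and independent randomness,*
$$P_G(\mathcal E)\le\frac1k\sum_{j=1}^kP_{G_j}(\mathcal E)+C\left(\frac{m^{q/2}}k\right)^{1/(q+2)},\qquad C=C(d,q,\nu).$$

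*Proof.* We may assume $k\ge m^{q/2}$. Let $\Lambda_j$ be the density of the data under $G_j$ divided by its density under $G$. Deleting one edge $u\to v$ multiplies the three factors of (1) by at most
$$Cm^{-1/2},\qquad(1+\|x_u\|^2)^{1/2},\qquad(1+\|x_v\|^2)^{1/2}.$$
For the last bound, the quadratic form can only increase, it stays at most $\|x_v\|^2$, and the exponent increases by $1/2$.

Let $t\ge1$. By F3 and Markov's inequality, with $P_{G_j}$-probability at least $1-C/t$, every endpoint $u$ of a deleted edge has $1+\|x_u\|^2\le tm$. Thus, for $M=(Ct\sqrt m)^q$,
$$P_{G_j}(\Lambda_j>M)\le C/t.$$
Write $\Lambda_j=Y_j+Z_j$ with $Y_j=\Lambda_j\mathbf 1\{\Lambda_j\le M\}$. Under $P_G$ we have $\mathbb EY_j^2\le M$ and $\mathbb EZ_j\le C/t$.

Let $\mathcal F_j$ be generated by the columns up to the last head of an edge deleted in $G_j$, with $\mathcal F_0$ trivial. Then $\Lambda_j$ is $\mathcal F_j$-measurable. It is a product of ratios of conditional densities of columns that come after $\mathcal F_{j-1}$, so $\mathbb E[\Lambda_j\mid\mathcal F_{j-1}]=1$. Consequently
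$$\Lambda_j-1=\bigl(Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}]\bigr)+\bigl(Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}]\bigr).$$
The first terms are orthogonal for different $j$, which gives
$$\mathbb E\,\Bigl|\frac1k\sum_j\Lambda_j-1\Bigr|\le\sqrt{M/k}+2C/t.$$
The left side is twice the total variation distance between the data law under $G$ and the mixture. Taking $t=(k/m^{q/2})^{1/(q+2)}$ finishes the proof. □

**Step 3: Apply soundness.** After a cut, the data could equally have come from a network in which the target has no causes.

**Theorem 1.** *The Horizon Bound. Let $d\ge2$ and $\kappa=\lfloor(d+1)^2/8\rfloor$. In the model of Section 2, let $G$ have degree at most $d$ and let $T$ have depth at least $\ell\geq1$. Every procedure that is $\alpha$-sound for degree $d$ satisfies, for every node $X$,*
$$P_G(X\text{ is reported})\le\alpha+C\left(\frac{m^{\kappa/2}}{\ell}\right)^{1/(\kappa+2)},\qquad C=C(d,\nu).$$

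*Proof.* By F1, F2 and soundness, $X$ is reported with probability at most $\alpha$ under any DAG of degree at most $d$ in which $T$ has infinite depth. This covers $G$ itself if its depth is infinite. Otherwise it covers each graph supplied by Lemma 1. If $\ell\ge2d$, apply Lemma 2 with $q=\kappa$ and $k\ge\ell/(4d)$. If $\ell<2d$, the bound is trivial for large $C$. □

The theorem covers global methods, and even procedures designed with the particular graph $G$ in mind.

## 4 A Network That Reaches the Horizon

Fix a width $w\ge1$ and let $N\ge10w$. The **strip** $G_{N,w}$ has nodes $0,1,\dots,N$, an edge $i\to j$ whenever $1\le i<j\le i+w$, and one further edge $0\to2$. Its degree is $\max(2w,3)$, and its only V-structure is $0\to2\leftarrow1$. The target $T=N$ has depth $\lceil(N-2)/w\rceil$. In this section
$$\kappa=w(w+1)/2,$$
which agrees with Theorem 1 for $d=2w$. Intervals denote sets of consecutive nodes.

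Let $M_0$ be the moral graph of the strip, which is its skeleton plus the edge $0-1$. Let $\mathbf{MB}_u$ be the neighbors of $u$ in $M_0$. Our procedure is given these candidate blankets, together with the numbering of nodes along the strip. The blankets do not determine any cause of $T$, since $M_0$ is chordal and is also the moral graph of a DAG in which $T$ has no parents. We require soundness under all DAGs of degree at most a fixed $\Delta\ge\max(2w,3)$, including those with other blankets.

Algorithm 1 confirms individual edges only near the two ends. An *end edge* is an edge of the strip inside $[0,3w+2]$ or inside $[N-4w,N]$. Elsewhere, it looks for places where $\kappa$ parameters are lost at once.

To define this, let $B=3\kappa(5w+1)+w$. A *window* is an interval in $[2,N]$ with $n$ nodes, where $w<n\le B$. The symmetric $n\times n$ matrices that vanish for $|i-j|>w$ form a space $\mathcal B_n$ of dimension
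$$D_n=(w+1)n-\kappa.$$
A matrix is **deficient** if it equals $\sum_ja_ja_j^\top$, where each vector $a_j$ is supported on $w+1$ consecutive coordinates and the vectors have at most $D_n-\kappa$ nonzero entries in total.

---

**Algorithm 1** Certifying the Direct Causes of the Target

**Input:** data, the numbered candidate graph $M_0$, and a constant $R\ge1$.

1. *Blankets.* Check that $|\hat\rho_{uv\mid\mathbf S}|\le m^{-1/4}$ for all $u,v$ nonadjacent in $M_0$ and all $\mathbf S\supseteq\mathbf{MB}_u$ with $u,v\notin\mathbf S$ and $|\mathbf S|\le\Delta^2+\Delta$.
2. *Ends.* Check that $|\hat\rho_{01}|\le m^{-1/4}$. Check that $|\hat\rho_{uv\mid\mathbf S}|>m^{-1/4}$ for every end edge $u-v$ and every $\mathbf S\subseteq(\mathbf{MB}_u\cup\mathbf{MB}_v)\setminus\{u,v\}$.
3. *Windows.* Check that no window $\mathbf W$ admits a deficient matrix $\Omega$ with eigenvalues in $[1/R,R]$ and $\|\hat\Sigma_{\mathbf W}-\Omega^{-1}\|\le R/\sqrt m$.

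**Return:** $\{N-w,\dots,N-1\}$ if all checks pass, and $\emptyset$ otherwise.

---

The analysis has two steps: 1) any change of direction along the strip forces a deficient window, and 2) in the true strip, a window rarely looks deficient.

**Step 1: Locate a change of direction.** A competing DAG need not contain a clean cut. It may reverse its edges gradually, or let two directions meet at colliders. The next lemma handles all such DAGs.

**Lemma 3.** *Let $H$ be a DAG whose moral graph is contained in $M_0$ and whose skeleton contains all end edges. Suppose that $1\to2$ in $H$, and that some $X\in[N-w,N-1]$ is not a parent of $N$. Then there is a window $\mathbf W$, depending only on $H$, for which $\Omega_{\mathbf W}$ is deficient for all parameter values.*

*Proof.* Each family $\mathbf F_v=\{v\}\cup\mathbf{Pa}_H(v)$ is a clique of $M_0$. It therefore lies in $\{0,1,2\}$ or in $w+1$ consecutive nodes. For $t\ge2$, define
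$$f(t)=\#\{v\le t:\ v\text{ has a parent larger than }t\}.$$
Only nodes in $(t-w,t]$ can be counted, so $0\le f(t)\le w$. Call an interval in $[2,N]$ *intact* if every strip edge inside it belongs to the skeleton of $H$.

*Propagation.* We have two rules:

- (a) If $i\to i+w$ and $[i,i+3w]$ is intact, then $f(i+3w)=0$.
- (b) If $i\to i-w$ and $[i-3w,i]$ is intact, then $f(i-2w-1)=w$.

For (a), the node $u=i+w$ has parent $i$, so it has no parent larger than $u$. Thus $u\to j$ for each $j\in(u,u+w]$. Such a $j$ has no parent larger than $u+w$, so $j\to j+w$. No node in $(u+w,u+2w]$ can then have a parent larger than itself, which proves (a). For (b), the mirror argument shows that each $j\in[i-3w,i-2w)$ has parent $j+w$.

*The two ends.* Since $1\to2$, the node $2+w$ is not a parent of $2$. Hence $2\to2+w$, and (a) gives $f(3w+2)=0$. At the other end $N\to X$, so $X-w$ is not a parent of $X$. Hence $X\to X-w$, and (b) gives $f(X-2w-1)=w$. As $X-2w-1>3w+2$, there are $b>a\ge3w+2$ with
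$$f(a)=0,\qquad f(b)=w,\qquad 0<f<w\ \text{ on }(a,b).$$

*Counting parameters.* For $a<t\le b$, let $\mathbf W=(a-w,t]$ and $n=t-a+w$. Split $K=\sum_vb_vb_v^\top$ into $K_1+K_2+K_3$, according to whether $\max\mathbf F_v$ is at most $a$, lies in $(a,t]$, or exceeds $t$.

The matrix $K_2$ is supported on $\mathbf W$. Only $K_1$ involves nodes to the left of $\mathbf W$, and only $K_3$ involves nodes to its right. Taking the Schur complement, $\Omega_{\mathbf W}$ equals $K_2$ plus two positive semidefinite matrices, supported on $(a-w,a]$ and $(t-w,t]$. Each of these has a triangular factor with at most $\kappa$ nonzero entries. So $\Omega_{\mathbf W}$ is deficient provided that
$$\sum_{v:\ a<\max\mathbf F_v\le t}|\mathbf F_v|\ \le\ D_n-3\kappa.\tag{2}$$

*A short transition.* If $b-a\le B-w$, take $t=b$. Exactly $s+1-f(s)$ nodes have $\max\mathbf F_v\le s$. The sum in (2) therefore has $b-a-w=n-2w$ terms. It is at most $(w+1)(n-2w)=D_n-3\kappa$.

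*A long transition.* Otherwise take $t=a+B-w<b$. Divide $(a,t]$ into $3\kappa$ intervals of the form $[p,p+5w]$. None is intact, because applying (a) or (b) to the edge between $p+2w$ and $p+3w$ would give $f(p+5w)=0$ or $f(p+w-1)=w$. So $H$ lacks at least $3\kappa$ of the $D_n-n$ strip edges in $\mathbf W$. The sum in (2) is at most $n$ plus the number of edges of $H$ in $\mathbf W$, and (2) follows. □

**Step 2: Bound the chance of a false alarm.** We need a density bound that does not deteriorate along the strip.

**Lemma 4.** *Under $G_{N,w}$, the matrix $\Omega_{\mathbf W}$ of a window of size $n$ has a density on $\mathcal B_n$. On matrices with eigenvalues in $[1/R,R]$, this density is bounded by a constant $C_R=C(R,w,\nu)$. Moreover, for $m\ge4R^4$, each window violates Check 3 with probability at most $C_Rm^{-\kappa/2}$.*

*Proof.* Let $v\in\mathbf W$ have $k$ parents. Divide them into those inside the window, $\mathbf I$, and those outside, $\mathbf O$. If $\mathbf O$ is nonempty, then $\mathbf I$ consists of all earlier nodes of $\mathbf W$. In either case, the regression of $X_v$ on the earlier nodes of $\mathbf W$ uses only $\mathbf I$. Its coefficients and residual variance are
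$$\theta_v=\Bigl(\beta_{\mathbf I}+\Sigma_{\mathbf I}^{-1}\Sigma_{\mathbf{IO}}\beta_{\mathbf O},\ \ \sigma_v^2+\beta_{\mathbf O}^\top\operatorname{Cov}(X_{\mathbf O}\mid X_{\mathbf I})\,\beta_{\mathbf O}\Bigr),$$
where $\beta_v=(\beta_{\mathbf I},\beta_{\mathbf O})$. Given the parameters of earlier nodes and $\beta_{\mathbf O}$, this is a translate of $(\beta_{\mathbf I},\sigma_v^2)$.

With $\gamma=\nu/2+k+1$, the density of $(\beta_v,\sigma_v^2)$ at $(\beta,s)$ is a constant times
$$s^{-\gamma}e^{-(1+\|\beta\|^2)/(2s)}\le C(1+\|\beta_{\mathbf O}\|^2)^{-\gamma}.$$
The right side is integrable in $\beta_{\mathbf O}$. So $\theta_v$ has a uniformly bounded density given the parameters of earlier nodes, and $(\theta_v)_{v\in\mathbf W}$ has a uniformly bounded joint density. The map from these regressions to $\Omega_{\mathbf W}$ is the Cholesky parametrization, a diffeomorphism onto the positive definite matrices in $\mathcal B_n$. Its inverse has bounded Jacobian on compact sets. This proves the density bound.

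For a deficient matrix, $\sum_j\|a_j\|^2$ equals the trace. The deficient matrices with eigenvalues at most $R$ thus lie in finitely many Lipschitz images of a bounded subset of $\mathbb R^{D_n-\kappa}$. For $\epsilon\le1$ they are covered by $C_R\epsilon^{-(D_n-\kappa)}$ balls of radius $\epsilon$. Their $\epsilon$-neighborhood in $\mathcal B_n$ therefore has volume at most $C_R\epsilon^\kappa$.

Suppose that $\mathbf W$ violates Check 3 through $\Omega$, and that $\eta_{\mathbf W}\le1/2$. Since $m\ge4R^4$, the eigenvalues of $\hat\Sigma_{\mathbf W}$ lie in $[1/(2R),2R]$. Those of $\Omega_{\mathbf W}$ then lie in $[1/(4R),4R]$, and
$$\|\Omega_{\mathbf W}-\Omega\|\le C_R(m^{-1/2}+\eta_{\mathbf W}).$$
By F4, $\eta_{\mathbf W}$ is independent of $\Omega_{\mathbf W}$. Conditioning on it and using the density and volume bounds, the probability of a violation is at most
$$P(\eta_{\mathbf W}>1/2)+C_R\,\mathbb E\bigl[(m^{-1/2}+\eta_{\mathbf W})^\kappa\,\mathbf 1\{\eta_{\mathbf W}\le1/2\}\bigr]\le C_Rm^{-\kappa/2}.\qquad\square$$

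**Case Study.** Let $w=2$, so $\kappa=3$. Choose $t$ in the middle of the strip, delete the three edges from $[0,t]$ to $(t,N]$, and reverse all edges inside $(t,N]$. The target now has no causes. Here $f(t)=0$ and $f(t+2)=2$, so Lemma 3 selects the window $[t-1,t+2]$. Its precision matrix has two $2\times2$ diagonal blocks, with six free entries in place of nine. In the true strip, a given window imitates this loss with probability $O(m^{-3/2})$. Algorithm 1 can therefore pass on the order of $m^{3/2}$ windows.

**Theorem 2.** *The Soundness and Power of Algorithm 1. In the model of Section 2, fix $w\ge1$, $\Delta\ge\max(2w,3)$ and $\alpha\in(0,1)$. There are constants $R,c>0$ such that, whenever $10w\le N\le c\,m^{w(w+1)/4}$:*

1. *Algorithm 1 with candidate graph $M_0$ is $\alpha$-sound for degree $\Delta$.*
2. *Under $G_{N,w}$, it returns exactly the direct causes of $T$ with probability at least $1-\alpha$.*

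*Proof.* We choose $R$ first and then $c\le1$. Since $N\ge10w$, taking $c$ small forces $m$ to be large. Below, $o(1)$ tends to zero as $m\to\infty$, uniformly in $N\le m^{\kappa/2}$ and in the graph.

*Soundness.* Let $H$ have degree at most $\Delta$, and suppose that some node of $[N-w,N-1]$ is not a parent of $N$. We show that all checks pass with probability at most $\alpha$. Take the first case that applies.

**C1.** *The moral graph of $H$ has an edge $u-v$ outside $M_0$.* Let $\mathbf S$ be the union of $\mathbf{MB}_u$ and the blanket of $u$ in $H$, with $v$ removed. This set is used in Check 1. Marginalizing to $\mathbf S\cup\{u,v\}$ leaves row $u$ of the precision unchanged and cannot increase the diagonal entry at $v$. Hence
$$|\rho_{uv\mid\mathbf S}|\ge|K_{uv}|/\sqrt{K_{uu}K_{vv}}.$$
By F3 and the degree bound, the right side has one of finitely many laws. It is almost surely positive, because $K_{uv}$ is a nonzero polynomial in independent variables with densities. It exceeds $2m^{-1/4}$ with probability $1-o(1)$. By F4, Check 1 passes with probability $o(1)$.

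**C2.** *An end edge $u-v$ is absent from $H$.* The parents of the topologically later endpoint separate $u$ and $v$, and they lie in $\mathbf{MB}_u\cup\mathbf{MB}_v$. By F4, Check 2 passes with probability $o(1)$.

**C3.** *$H$ contains $2\to1$.* Let $v$ be the later of $0,1$ in a topological order, and let $u$ be the other. Node $2$ is adjacent to both and precedes $v$, so $2\to v$. Now $\Sigma_{uv}=\sigma_vz_v^\top\Sigma_{\mathbf{Pa}(v),u}$, which gives $|\Sigma_{uv}|\ge\sigma_v|Z|\,|\Sigma_{2u}|$ for a standard normal $Z$. Write the edge between $2$ and $u$ as $i\to j$. In the same way, for a standard normal $Z'$,
$$|\Sigma_{2u}|\ge\sigma_j|Z'|\,\Sigma_{ii}\ge\sigma_j|Z'|\,\sigma_i^2.$$
So $|\Sigma_{01}|\ge\sigma_v\sigma_j\sigma_i^2|ZZ'|$, and each factor is almost surely positive with one of finitely many laws. By F3, $\Sigma_{00}$ and $\Sigma_{11}$ have bounded expectation. Thus $|\rho_{01}|>2m^{-1/4}$ with probability $1-o(1)$, and Check 2 passes with probability $o(1)$.

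**C4.** *None of the above holds.* Lemma 3 gives a fixed window with $\Omega_{\mathbf W}$ deficient. Suppose that $\operatorname{tr}\Sigma_{\mathbf W}$, $\operatorname{tr}\Omega_{\mathbf W}$ and $\sqrt m\,\eta_{\mathbf W}$ are all at most $\sqrt R$. Then $\Omega=\Omega_{\mathbf W}$ violates Check 3. By F3 and F4, for $m\ge R$, Check 3 passes with probability at most $C/\sqrt R$. Choose $R$ to make this at most $\alpha$.

*Power.* Under the strip, $\rho_{01}$ and all partial correlations in Check 1 are zero. Their number is polynomial in $m$. By F4, all these comparisons pass with probability $1-o(1)$.

The rest of Check 2 involves boundedly many partial correlations of adjacent nodes. Each vanishes only on the zero set of a nonzero polynomial, as we see by keeping just the edge in question. At the left end their laws do not depend on $N$, so they exceed $2m^{-1/4}$ in absolute value with probability $1-o(1)$.

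At the right end they are continuous functions of $\Omega_{\mathbf W}$ for $\mathbf W=[N-5w,N]$. By F3, its eigenvalues lie in $[1/R',R']$ with probability at least $1-C/R'$. On this compact set its density is bounded by Lemma 4, and the volume of $\{|\rho|\le2m^{-1/4}\}$ tends to zero. Letting $m$ and then $R'$ grow, and using F4, shows that Check 2 passes with probability $1-o(1)$.

Finally, there are at most $BN$ windows. By Lemma 4, Check 3 fails with probability at most $C_RBNm^{-\kappa/2}\le C_RBc$. Choose $c$ so that this term and the $o(1)$ terms sum to at most $\alpha$. □

Fix $\alpha\in(0,1/2)$. Define the **horizon** $h_d(m)$ as the largest finite depth of a target, in any DAG of degree at most $d$, for which some procedure that is $\alpha$-sound for degree $d$ reports a given direct cause with probability at least $1-\alpha$.

**Theorem 3.** *The Order of the Horizon. In the model of Section 2, for every fixed even $d\ge4$,*
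$$h_d(m)=\Theta\bigl(m^{d(d+2)/16}\bigr).$$
*For fixed odd $d\ge3$, the horizon is $\Omega(m^{(d^2-1)/16})$ and $O(m^{(d+1)^2/16})$.*

*Proof.* Theorem 1 gives the upper bounds, and $\lfloor(d+1)^2/8\rfloor=d(d+2)/8$ for even $d$. For the lower bounds, use Theorem 2 with $w=\lfloor d/2\rfloor$, $\Delta=d$ and $N=\lfloor c\,m^{w(w+1)/4}\rfloor$. □

### 4.1 Complexity

For fixed $w$ and $\Delta$, Algorithm 1 computes polynomially many partial correlations and solves $O(N)$ feasibility problems of constant size. It uses $O(N^{4/(w(w+1))})$ samples, which is optimal on the strip for $\alpha<1/2$. For $w\ge2$ this follows from Theorem 1. For $w=1$, deleting any edge $i\to i+1$ with $i\ge2$ gives the target infinite depth, so the same proof applies with $q=1$.

Getting the intermediate neighborhoods right costs more when $w\ge2$. Fix $k$ nodes in $[2,N]$. Suppose an algorithm finds all their PC sets with probability at least $2/3$ under every DAG of degree at most $\max(2w,3)$. For each chosen node $v$, consider the strip with $v-1\to v$ deleted. Under this graph, the algorithm returns the strip's PC sets with probability at most $1/3$. Lemma 2 with $q=1$ then gives $m=\Omega(k^2)$, the scale suggested by the tree bound of [15].

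A search such as CMB's crosses $\Omega(N)$ nodes to reach the V-structure. A guarantee that rests on all their PC sets being correct therefore needs $\Omega(N^2)$ samples, as does recovery of the skeleton. This remains true when $M_0$ is supplied as an untrusted candidate.

Table 1: Samples Needed on the Strip, Given Untrusted Candidate Blankets

| Width $w$ | Degree | Certifying the direct causes of $T$ | Recovering the skeleton |
|---|---|---|---|
| 1 | 3 | $\Theta(N^2)$ | $\Omega(N^2)$ |
| 2 | 4 | $\Theta(N^{2/3})$ | $\Omega(N^2)$ |
| 3 | 6 | $\Theta(N^{1/3})$ | $\Omega(N^2)$ |
| 4 | 8 | $\Theta(N^{1/5})$ | $\Omega(N^2)$ |

## 5 Conclusion

In bounded-degree Gaussian networks with BGe parameters, a sound procedure can carry a causal direction only a distance polynomial in the sample size. For even degree $d\ge4$, the exponent is exactly $d(d+2)/16$. No improvement to CMB's tests or blanket discovery can pass this limit while remaining sound. The limit is nevertheless well beyond the range in which all intermediate neighborhoods can be recovered. Three questions remain open: whether the same distance can be reached without candidate blankets, the exact exponent for odd degrees, and the corresponding horizon for discrete networks.
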